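# STRONG CONVERGENCE AND LIMIT SETS OF NONMONOTONE VISCOSITY APPROXIMATIONS FOR ACCRETIVE AND NONEXPANSIVE MAPPINGS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We study the viscosity iteration of Chang, Lee and Chan for an $m$-accretive mapping $A$ and a nonexpansive mapping $S$ in a uniformly smooth Banach space, under their assumption $F:=F(S)\cap A^{-1}(0)=F(SJ_r)\ne\emptyset$. Their contraction is replaced by a Lipschitz mapping $f$ satisfying a compactness condition of type $(S_+)$, for example a contraction plus a compact Lipschitz mapping. No accretivity is required of $I-f$. Every bounded sequence of iterates with vanishing fixed point residuals is relatively compact, and its cluster set is internally chain transitive for a semiflow on $F$ determined by $f|_F$. If $\alpha_n=o(\beta_n(1-\beta_n))$, the residual condition is automatic, and every such set occurs when vanishing errors in $f$ are admitted. For these parameters we obtain necessary and sufficient conditions for strong convergence of all bounded perturbed iterations, and for uniform local convergence of the error-free iteration.

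AMS Mathematics Subject Classification: 47H09; Secondary 47H06, 47H20, 47J25.

*Key words and phrases*: Viscosity approximation; accretive mapping; uniformly smooth space; condition $(S_+)$; chain transitive set.

## 1. Introduction and preliminaries

In what follows, $E$ is a real uniformly smooth Banach space and $J:E\to E^*$ is its normalized duality mapping, so that $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$. Strong and weak convergence are written $\to$ and $\rightharpoonup$. The fixed point set of $S$ is $F(S)$, and $B(p,R)$ is a closed ball.

A mapping is *nonexpansive* if it is $1$-Lipschitz. A multivalued mapping $A$ is *accretive* if $\langle u-v,J(x-y)\rangle\ge0$ whenever $u\in Ax$ and $v\in Ay$. It is *$m$-accretive* if, in addition, $I+rA$ is onto for all $r>0$. Its resolvent $J_r=(I+rA)^{-1}$ is then nonexpansive, with fixed point set $A^{-1}(0)$.

We fix an $m$-accretive $A$, a nonexpansive $S:E\to E$ and $r>0$. We put $T=SJ_r$ and assume that
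$$F:=F(T)=F(S)\cap A^{-1}(0)\ne\emptyset. \tag{1.1}$$
Given $f:E\to E$ and errors $e_n\in E$, consider the iteration
$$\begin{cases}x_{n+1}=\alpha_n(f(x_n)+e_n)+(1-\alpha_n)y_n,\\ y_n=\beta_nx_n+(1-\beta_n)SJ_rx_n,\end{cases}\qquad n\ge0, \tag{1.2}$$
where always
$$\alpha_n\in(0,1),\quad \alpha_n\to0,\quad \sum\alpha_n=\infty,\quad \beta_n\in[0,1]. \tag{1.3}$$

Viscosity methods go back to Moudafi [12] and, in uniformly smooth spaces, to Xu [18]. Extending work of Kim and Xu [10], Chang, Lee and Chan [5, Theorem 2.1] treated (1.2) when $f$ is a contraction, $e_n=0$, $\sup\beta_n<1$, and both parameter sequences have bounded variation. They proved strong convergence to a solution of
$$z\in F,\qquad \langle f(z)-z,J(z-q)\rangle\ge0\quad\forall q\in F. \tag{1.4}$$

For related schemes these hypotheses have been relaxed. Suzuki [15] removed the variation condition for averaged mappings and a constant $f$. Contractions were replaced by Meir–Keeler contractions in [16] and by weak contractions in [9]. Some of these results allow more general spaces than ours. In Hilbert spaces, Yamada [20] treated strongly monotone Lipschitz operators, Ogura and Yamada [13] paramonotone operators in finite dimensions, and Xu [19] nonexpansive viscosity terms with a second regularization. In all these works $I-f$ is accretive.

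Nonmonotone problems are studied in stochastic approximation through a limiting differential equation [2, 3]. The closest such work known to us is that of Mathkar and Borkar [11], who obtain a differential equation on a fixed point set in finite dimensions under smoothness assumptions.

The aim of this paper is to describe the behavior of (1.2) when $I-f$ need not be accretive and (1.4) may have many solutions. From now on $f$ is Lipschitz, $G=I-f$, and $L>0$ is a Lipschitz constant of $G$. Under the compactness condition of Definition 1.1, we show that bounded iterates with vanishing residuals follow the evolution problem
$$\xi(t)\in F,\qquad \langle \xi'(t)+G\xi(t),J(q-\xi(t))\rangle\ge0\quad\forall q\in F,\ \text{for a.e. }t. \tag{1.5}$$
In Euclidean space this is a projected dynamical system [8]. If
$$\beta_n\in(0,1),\qquad \frac{\alpha_n}{\beta_n(1-\beta_n)}\to0, \tag{1.6}$$
and errors $e_n\to0$ are admitted, we determine exactly which sets are cluster sets of bounded iterations (Theorems 2.1 and 2.2). This gives a necessary and sufficient convergence criterion for each individual choice of $f$, $S$ and $A$ (Theorem 2.3). Theorem 2.4 is a local criterion without errors. Both criteria depend only on $F$ and $f|_F$. The theorem of [5] is recovered in Remark 2.1.

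The main difficulty is that, in infinite dimensions, approximate fixed points need not be close to $F$ and need not have a convergent subsequence. Lemma 1.8 overcomes this without uniform convexity of $E$ or weak continuity of $J$.

We now collect the required definitions and lemmas. The first definition adapts Browder's condition $(S)_+$ [4] to the duality mapping.

**Definition 1.1.** The mapping $f$ satisfies *condition $(S_+)$* if $v_k\to w$ whenever $\{v_k\}$ is bounded, $w\in F$, and
$$v_k-Tv_k\to0,\qquad J(v_k-w)\rightharpoonup0,\qquad \limsup_k\langle Gv_k,J(v_k-w)\rangle\le0.$$

This holds if $f=f_1+f_2$, where $f_2$ maps bounded sets to relatively compact sets and $\langle f_1x-f_1y,J(x-y)\rangle\le\kappa\|x-y\|^2$ with $\kappa<1$. Indeed, in that case
$$\langle Gv_k,J(v_k-w)\rangle\ge(1-\kappa)\|v_k-w\|^2+o(1).$$
It holds for every $f$ if $S$ or $J_r$ is compact, since $\{v_k\}$ is then relatively compact.

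**Definition 1.2.** A sequence generated by (1.2) is *regular* if it is bounded, $e_n\to0$, and $x_n-Tx_n\to0$.

The following facts are standard.

**Lemma 1.1.** *The space $E$ is reflexive, $E^*$ is uniformly convex, $J$ is uniformly continuous on bounded sets, and*
$$\|x+y\|^2\le\|x\|^2+2\langle y,J(x+y)\rangle\quad\forall x,y\in E.$$

For $p\in F$ define the cone
$$N(p)=\{\nu\in E:\langle\nu,J(q-p)\rangle\le0\ \ \forall q\in F\}.$$

**Lemma 1.2** (Reich [14]; see also [18]). *For $u\in E$, the solution of $z_t=tu+(1-t)Tz_t$ converges strongly as $t\to0+$ to a point $Qu\in F$. The mapping $Q$ is a nonexpansive retraction onto $F$, and $Qu$ is the only $p\in F$ with $u-p\in N(p)$.*

**Lemma 1.3** (Cominetti, Soto and Vaisman [6]). *Let $p\in F$, $v_l\in B(p,R)$, and $v_{i+1}=\beta_iv_i+(1-\beta_i)Tv_i$ for $i\ge l$. Then $\|v_k-Tv_k\|$ is nonincreasing in $k$, and*
$$\|v_k-Tv_k\|\le \frac{2R}{\sqrt{\pi\sigma_{lk}}},\qquad \sigma_{lk}:=\sum_{i=l}^{k-1}\beta_i(1-\beta_i).$$

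The next lemma uses familiar arguments; compare [14, 17].

**Lemma 1.4.** (a) *Let $\{v_i\}$ be a bounded family with $v_i-Tv_i\to0$ along an ultrafilter $\mathcal U$. Then $x\mapsto\lim_{\mathcal U}\|v_i-x\|$ attains its minimum over $E$ at some $c\in F$, and $J(v_i-c)\rightharpoonup0$ along $\mathcal U$.*

(b) *If $\{v_j\}$ is bounded, $v_j-Tv_j\to0$, $p\in F$ and $\nu\in N(p)$, then $\limsup_j\langle\nu,J(v_j-p)\rangle\le0$.*

*Proof.* (a) The function is convex, continuous and coercive, and does not increase when $x$ is replaced by $Tx$. Its minimizers therefore form a nonempty closed convex $T$-invariant set. If $u$ lies in this set, so do $z_t$ and $c=Qu$. Minimality and Lemma 1.1 give $\lim_{\mathcal U}\langle h,J(v_i-c+sh)\rangle\ge0$ for $h\in E$ and $s>0$. Let $s\to0$, and then replace $h$ by $-h$.

(b) Take $u=p+\nu$. Then $z_t\to p$ and $(I-T)z_t=\frac t{1-t}(u-z_t)$. Since $I-T$ is accretive, $\limsup_j\langle u-z_t,J(v_j-z_t)\rangle\le0$. Let $t\to0$ and use the uniform continuity of $J$. □

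**Lemma 1.5.** *For each $p\in F$, problem (1.5) has a unique locally Lipschitz solution $\xi(t)=\Phi_tp$, $t\ge0$, with $\xi(0)=p$. These solutions form a continuous semiflow on $F$, and*
$$\|\Phi_tp-\Phi_tq\|\le e^{Lt}\|p-q\|. \tag{1.7}$$
*The rest points of $\Phi$ are the solutions of (1.4).*

*Proof.* Problem (1.5) reads $0\in\xi'+G\xi+N(\xi)$. By its definition $N$ is accretive, and hence so is $G+LI+N$. For $0<2\lambda L<1$ and $x\in E$, the contraction $p\mapsto Q(x-\lambda Gp-\lambda Lp)$ has a fixed point, which satisfies $x\in p+\lambda(G+LI+N)p$. Thus $G+LI+N$ is $m$-accretive, with domain $F$.

We apply the generation theorem ([7]; [1, Chapter 4]). It states that if $B+LI$ is $m$-accretive in a reflexive space, then $0\in\xi'+B\xi$ has a unique locally Lipschitz solution for each initial value in $D(B)$, and these solutions satisfy (1.7). The last assertion is immediate from (1.5). □

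**Definition 1.3** ([2]). A set $\Omega\subset F$ is *invariant* if $\Phi_t\Omega=\Omega$ for all $t\ge0$. A nonempty compact invariant set $\Omega$ is *internally chain transitive* if, for all $a,b\in\Omega$ and $\delta,\tau>0$, there are $p_0,\dots,p_k\in\Omega$, $k\ge1$, and times $\tau_i\ge\tau$ with
$$\|p_0-a\|<\delta,\qquad \|\Phi_{\tau_i}p_i-p_{i+1}\|<\delta\ \ (0\le i<k),\qquad p_k=b.$$

**Lemma 1.6** (Benaïm and Hirsch [3]; [2, Theorem 5.7]). *Let $X:[0,\infty)\to F$ be continuous with relatively compact range. Suppose that, for every $\tau>0$,*
$$\lim_{t\to\infty}\sup_{0\le h\le\tau}\|X(t+h)-\Phi_hX(t)\|=0.$$
*Then the set of cluster points of $X(t)$ as $t\to\infty$ is internally chain transitive.*

**Definition 1.4.** Put $t_n=\sum_{k<n}\alpha_k$. A *run* is a finite sequence $(x_m,\dots,x_n)$, with arbitrary first term, which satisfies (1.2) with some errors $e_m,\dots,e_{n-1}$. Its *duration* is $t_n-t_m$. Its *defect* is the largest of $1/(m+1)$, the numbers $\|e_k\|$, and the residuals $\|x_k-Tx_k\|$.

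For $x_k$ and $e_k$ in fixed bounded sets, there is a constant $M$ such that
$$\|x_{k+1}-y_k\|\le M\alpha_k,\qquad \|x_{k+1}-q\|\le\|x_k-q\|+M\alpha_k\quad\forall q\in F. \tag{1.8}$$
The second inequality follows from the first, because $\|y_k-q\|\le\|x_k-q\|$.

**Lemma 1.7.** *Assume (1.6).*

(a) *For runs in a fixed ball with uniformly bounded errors, $\|x_k-Tx_k\|\to0$ uniformly as $t_k-t_m\to\infty$. In particular, every bounded sequence (1.2) with $e_n\to0$ is regular.*

(b) *If a sequence of such runs has $m\to\infty$ and $x_m-Tx_m\to0$, then $\max_k\|x_k-Tx_k\|\to0$.*

(c) *Every sequence (1.2) with bounded errors is bounded, provided that*
$$\limsup_{\|x\|\to\infty}\frac{\langle f(x),Jx\rangle}{\|x\|^2}<1. \tag{1.9}$$

*Proof.* We may take the ball to be $B(p,R)$ with $p\in F$. Put $\varepsilon_l=\sup_{i\ge l}\alpha_i/(\beta_i(1-\beta_i))$. For $m\le l\le k$, the sequence of Lemma 1.3 with $v_l=x_l$ satisfies $\|x_k-v_k\|\le M(t_k-t_l)\le M\varepsilon_l\sigma_{lk}$. Hence
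$$\|x_k-Tx_k\|\le\min\{\|x_l-Tx_l\|,\,2R\sigma_{lk}^{-1/2}\}+2M\varepsilon_l\sigma_{lk}.$$
Fix $D\ge1$. If $\sigma_{mk}\ge D$, choose $l$ with $D\le\sigma_{lk}\le D+1$. Otherwise take $l=m$. In (a) we have $\sigma_{mk}\to\infty$, so the first choice eventually applies and $l\to\infty$. In (b) we have $l\ge m\to\infty$. In both cases the upper limit of the residuals is at most $2RD^{-1/2}$, and $D$ is arbitrary.

For (c), put $b_n=\alpha_n+(1-\alpha_n)\beta_n$, $\theta_n=\alpha_n/b_n$ and $g_n=Gx_n-e_n$. Then $\theta_n\to0$ and
$$x_{n+1}=b_n(x_n-\theta_ng_n)+(1-b_n)Tx_n.$$
By Lemma 1.1,
$$\|x_n-\theta_ng_n-p\|^2\le\|x_n-p\|^2-2\theta_n\langle g_n,J(x_n-p-\theta_ng_n)\rangle.$$
Divide the last pairing by $\|x_n\|^2$ and note that $\|g_n\|=O(1+\|x_n\|)$. By (1.9) and the uniform continuity of $J$, there are $n_0,R_0$ such that the pairing is positive whenever $n\ge n_0$ and $\|x_n-p\|\ge R_0$. In that case $\|x_{n+1}-p\|\le\|x_n-p\|$. When $\|x_n-p\|<R_0$, (1.8) bounds $\|x_{n+1}-p\|$ by a constant. □

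**Lemma 1.8.** *Let $f$ satisfy $(S_+)$. Suppose that a sequence of runs lies in a fixed ball, their defects tend to $0$, and their durations tend to $\infty$. Then their last terms have a subsequence converging strongly to a point of $F$.*

*Proof.* There are three steps.

(I) *We choose an extremal limit of distance functions.*

Consider all runs $\gamma=(x_m,\dots,x_n)$ in the ball with defect at most $1$. Put $\phi_\gamma(q)=\|x_n-q\|$ for $q\in F$. Call an ultrafilter on these runs *admissible* if along it the defect tends to $0$ and the duration tends to $\infty$. The pointwise limits of $\phi_\gamma$ along admissible ultrafilters form the set
$$\mathcal T=\bigcap_{k\ge1}\overline{\{\phi_\gamma:\ \text{defect}\le1/k,\ \text{duration}\ge k\}}\subset\mathbb R^F.$$
By Tychonoff's theorem, $\mathcal T$ is nonempty and compact. The functional $\phi\mapsto\inf_F\phi$ is upper semicontinuous, so it has a maximum $\rho$ on $\mathcal T$. Each of these infima is attained, by Lemma 1.4(a).

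If $\rho=0$, the last terms converge to a point of $F$ along every admissible ultrafilter, and the lemma follows. Suppose therefore that $\rho>0$.

By compactness, every pointwise ordered chain in $\{\phi\in\mathcal T:\phi\ge\rho\}$ has an upper bound in that set. Zorn's lemma gives a maximal element $\phi$. Choose an admissible $\mathcal U$ with $\phi=\lim_{\mathcal U}\phi_\gamma$, and $w\in F$ with $\phi(w)=\rho$.

(II) *We go back a short time along the runs.*

We have $x_{k+1}=y_k+\alpha_k(-Gx_k+e_k+x_k-y_k)$. For each fixed $q\in F$, Lemma 1.1 gives
$$\|x_{k+1}-q\|^2\le\|x_k-q\|^2-2\alpha_k\langle Gx_k,J(x_k-q)\rangle+\alpha_k\eta_\gamma, \tag{1.10}$$
where $\eta_\gamma$ is independent of $k$ and tends to $0$ with the defect.

Fix $\tau\in(0,1)$. For a run of duration greater than $1$, let $l$ be the largest index with $t_n-t_l\ge\tau$. Then $\lim_{\mathcal U}(t_n-t_l)=\tau$. Cutting the run off at an index in $[l,n]$ does not increase its defect, and shortens its duration by less than $2$. The limits of the resulting distance functions therefore belong to $\mathcal T$. In particular, some $w_\tau\in F$ satisfies
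$$\lim_{\mathcal U}\|x_l-w_\tau\|\le\rho\le\phi(w_\tau).$$
Let $v=v_{\gamma,\tau}$ be a term $x_k$, $l\le k<n$, which minimizes $\langle Gx_k,J(x_k-w_\tau)\rangle$. Summing (1.10) over $l\le k<n$ with $q=w_\tau$, we obtain
$$\lim_{\mathcal U}\langle Gv,J(v-w_\tau)\rangle\le0. \tag{1.11}$$
The function $\psi_\tau=\lim_{\mathcal U}\|v-\cdot\,\|$ belongs to $\mathcal T$, and (1.8) yields
$$\psi_\tau\ge\phi-M\tau\ \text{ on }F,\qquad \psi_\tau(w_\tau)\le\rho+M\tau.$$
Every cluster point of $\psi_\tau$ as $\tau\to0$ dominates $\phi$, so it equals $\phi$ by maximality. Consequently
$$\psi_\tau(w)\to\rho,\qquad\psi_\tau(w_\tau)\to\rho,\qquad\inf_F\psi_\tau\to\rho. \tag{1.12}$$

(III) *We replace $w_\tau$ by $w$ in (1.11).*

By Lemma 1.4(a), $\psi_\tau$ has a minimizer $c_\tau\in F$ such that $v^*:=J(v-c_\tau)\rightharpoonup0$ along $\mathcal U$. Write $\operatorname{Lim}$ for the limit along $\mathcal U$ followed by an ultrafilter limit as $\tau\to0$. For either choice $q=w$ or $q=w_\tau$, we have $\lim_{\mathcal U}\langle c_\tau-q,v^*\rangle=0$. Thus (1.12) gives
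$$\operatorname{Lim}\|v^*\|=\operatorname{Lim}\|v-q\|=\rho,\qquad\operatorname{Lim}\langle v-q,v^*\rangle=\rho^2.$$
It follows that $\operatorname{Lim}\|v^*+J(v-q)\|=2\rho$. Since $E^*$ is uniformly convex, $\operatorname{Lim}\|v^*-J(v-q)\|=0$ for both choices of $q$. Together with (1.11), this shows that the vectors
$$\big(J(v-w),\ \langle Gv,J(v-w)\rangle,\ \|v-Tv\|,\ \|v-w\|\big)\in E^*\times\mathbb R^3$$
have a point $(0,a,0,\rho)$ with $a\le0$ in their weak closure.

In a reflexive space, every point in the weak closure of a bounded set is the weak limit of a sequence from that set (a standard form of the Eberlein–Šmulian theorem). Such a sequence contradicts $(S_+)$. □

**Lemma 1.9.** *Let $p\in F$, $\xi(s)=\Phi_sp$, $K\ge0$ and $\tau>0$. Consider a sequence of runs $(x_m,\dots,x_n)$ in a fixed ball, with durations at most $\tau$, and put $s_k=t_k-t_m$. Suppose that along this sequence*
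$$m\to\infty,\qquad\max_k\|x_k-Tx_k\|\to0,\qquad\max_k\|e_k-K(\xi(s_k)-x_k)\|\to0.$$
*Then, uniformly for $m\le k\le n$,*
$$\|x_k-\xi(s_k)\|\le e^{(L-K)s_k}\|x_m-p\|+o(1).$$

*Proof.* The function $\nu=-\xi'-G\xi$ is essentially bounded on $[0,\tau]$, and $\nu(s)\in N(\xi(s))$ almost everywhere. Put $w_k=x_k-\xi(s_k)$. Uniformly in $k$, we have $w_{k+1}-w_k=o(1)$ and
$$w_{k+1}=(y_k-\xi(s_k))+\alpha_k\big[G\xi(s_k)-Gx_k-Kw_k+o(1)\big]+\int_{s_k}^{s_{k+1}}\nu(s)\,ds.$$
Since $\|y_k-\xi(s_k)\|\le\|w_k\|$, Lemma 1.1 gives
$$\|w_{k+1}\|^2\le(1+2(L-K)\alpha_k)\|w_k\|^2+2\int_{s_k}^{s_{k+1}}h(s)\,ds+\alpha_k\,o(1).$$
Here $h(s)=\max\{0,\langle\nu(s),J(x_k-\xi(s))\rangle\}$ on $[s_k,s_{k+1})$, and $h=0$ on $[s_n,\tau]$.

The functions $h$ are uniformly essentially bounded. By Lemma 1.4(b), they tend to $0$ almost everywhere along the sequence of runs. Hence $\int_0^\tau h\to0$. Eventually $0\le1+2(L-K)\alpha_k\le e^{2(L-K)\alpha_k}$ for all $k\ge m$, and iterating the inequality proves the assertion. □

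## 2. Main results

In this section $E$ is uniformly smooth, $f$ is Lipschitz, and (1.1) and (1.3) hold.

**Theorem 2.1.** *Let $f$ satisfy $(S_+)$, and let $\{x_n\}$ be a regular sequence generated by (1.2). Then $\{x_n\}$ is relatively compact. Its set $\Omega$ of strong cluster points is contained in $F(S)\cap A^{-1}(0)$ and is internally chain transitive for $\Phi$. Under (1.6), this applies to every bounded sequence with $e_n\to0$.*

*Proof.* The last assertion is Lemma 1.7(a). We prove the others in three steps.

(I) *The sequence is relatively compact and $\Omega\subset F$.*

Given $n_j\to\infty$, choose $m_j\to\infty$ with $t_{n_j}-t_{m_j}\to\infty$, and apply Lemma 1.8 to the runs $(x_{m_j},\dots,x_{n_j})$. This proves the claim, and it follows that $x_n-Qx_n\to0$.

(II) *For every $\tau>0$,*
$$\lim_{m\to\infty}\max\{\|x_k-\Phi_{t_k-t_m}Qx_m\|:\ k\ge m,\ t_k-t_m\le\tau\}=0. \tag{2.1}$$

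By (I), it suffices to prove this along subsequences for which $x_m\to p\in F$. Then $Qx_m\to p$, and (2.1) follows from (1.7) and Lemma 1.9 with $K=0$.

(III) *The set $\Omega$ is internally chain transitive.*

Let $x(t)$ be the piecewise affine function with $x(t_n)=x_n$, and put $X(t)=Qx(t)$. Regularity gives $x_{n+1}-x_n\to0$, so
$$\sup_{t_n\le t\le t_{n+1}}\|X(t)-x_n\|\to0.$$
Thus $X$ has relatively compact range and cluster set $\Omega$. The mapping $(h,p)\mapsto\Phi_hp$ is uniformly continuous on compact sets, and $t_{n+1}-t_n\to0$. Hence (2.1) implies the hypothesis of Lemma 1.6, which completes the proof. □

Theorem 2.1 has the following converse.

**Theorem 2.2.** *Assume (1.6). For every internally chain transitive set $\Omega\subset F$ and every $x_0\in E$, there are errors $e_n\to0$ such that the sequence (1.2) is bounded and has cluster set $\Omega$.*

*Proof.* (I) *Let $C\subset F$ be compact and invariant. Suppose that $p_i\in C$, $\tau_i\ge1$ and $\|\Phi_{\tau_i}p_i-p_{i+1}\|\to0$. We construct a bounded sequence (1.2), with $e_n\to0$, whose cluster set lies in $C$ and contains all cluster points of $\{p_i\}$.*

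By inserting points along the orbit segments, we may assume that $\tau_i\in[1,2]$. Put $n_0=0$, and let $n_{i+1}$ be the least index with $t_{n_{i+1}}-t_{n_i}\ge\tau_i$. Put $K=L+1$ and define the errors recursively by
$$\xi_k=\Phi_{t_k-t_{n_i}}p_i\in C,\qquad e_k=K(\xi_k-x_k),\qquad n_i\le k<n_{i+1}.$$

The resulting sequence also satisfies (1.2) for the mapping $f-KI$ and the bounded errors $K\xi_k$. Since
$$\langle f(x)-Kx,Jx\rangle\le\|G0\|\,\|x\|,$$
Lemma 1.7(c) shows that it is bounded. Lemma 1.7(a) then gives $x_k-Tx_k\to0$.

Let $d=\limsup_i\|x_{n_i}-p_i\|$. Choose a subsequence along which $\|x_{n_{i+1}}-p_{i+1}\|\to d$ and $p_i\to p\in C$. By (1.7), Lemma 1.9 applies to the runs $(x_{n_i},\dots,x_{n_{i+1}})$. Their durations lie in $[1,3]$ and differ from $\tau_i$ by $o(1)$. We obtain $d\le e^{-1}d$, so $d=0$.

Applying Lemma 1.9 again, along any subsequence on which $p_i$ converges, gives $x_k-\xi_k\to0$. Thus $e_k\to0$, and $\{x_k\}$ has the same cluster set as $\{\xi_k\}$. This proves (I).

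(II) *We apply this construction with $C=\Omega$.*

Choose $a_j\in\Omega$ so that every point of $\Omega$ is a cluster point of $\{a_j\}$. Join $a_j$ to $a_{j+1}$ by a chain as in Definition 1.3, with $\delta=1/j$ and $\tau=1$. Omit the last point of each chain and concatenate the chains. The resulting points and times satisfy the hypotheses of (I), and $\{p_i\}$ has cluster set $\Omega$. □

We can now characterize strong convergence.

**Theorem 2.3.** *Let $f$ satisfy $(S_+)$ and assume (1.6). Consider the sequences (1.2) with arbitrary $x_0$ and arbitrary errors $e_n\to0$.*

(a) *All bounded sequences converge strongly if and only if every internally chain transitive set of $\Phi$ is a singleton. Each limit is then a common element of $F(S)$ and $A^{-1}(0)$ which solves (1.4).*

(b) *For $z\in F$, all bounded sequences converge strongly to $z$ if and only if every compact invariant set of $\Phi$ is contained in $\{z\}$.*

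*If (1.9) holds, all these sequences are bounded. Without (1.6), the sufficiency assertions remain true for regular sequences.*

*Proof.* Sufficiency follows from Theorem 2.1, since an invariant singleton is a rest point. Necessity in (a) follows from Theorem 2.2, and boundedness from Lemma 1.7(c).

For necessity in (b), let a compact invariant set $C$ contain a point $a\ne z$. By invariance, there is a complete orbit $\xi:\mathbb R\to C$ with $\xi(0)=a$. We select successive arcs of this orbit.

- If $\xi(t)\not\to z$ as $t\to+\infty$, choose $s_{j+1}\ge s_j+1$ with $\xi(s_j)\to b\ne z$, and use the intervals $[s_j,s_{j+1}]$.
- If $\xi(t)\not\to z$ as $t\to-\infty$, choose $s_{j+1}\ge s_j+1$ with $\xi(-s_j)\to b\ne z$, and use $[-s_{j+1},-s_j]$.
- Otherwise use $[-1,0],[0,1],[-2,0],[0,2],\dots$.

In each case the gaps between successive arcs tend to zero, and their initial points have a cluster point different from $z$. Step (I) of the preceding proof gives a bounded sequence with $e_n\to0$ which does not converge to $z$. □

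The next criterion involves neither errors nor a boundedness assumption. As usual, a rest point $z$ is *asymptotically stable* if it is Lyapunov stable in $F$ and attracts every point of some neighborhood of $z$ in $F$. The attraction is then uniform on compact subsets of that neighborhood.

**Theorem 2.4.** *Let $f$ satisfy $(S_+)$, assume (1.6), and let $e_n=0$. For $z\in F$ the following are equivalent.*

(a) *The point $z$ is an asymptotically stable rest point of $\Phi$.*

(b) *There are $\delta>0$ and $m_0$ such that (1.2), started at any index $m\ge m_0$ from any $x_m\in B(z,\delta)$, converges to $z$ as $t_n-t_m\to\infty$, uniformly in $m$ and $x_m$.*

*Proof.* Assume (a), and choose $\varepsilon>0$ so that $z$ attracts every point of $F\cap B(z,2\varepsilon)$. All runs below are error-free.

(I) *If runs lie in $B(z,2\varepsilon)$ and their durations tend to infinity, their last terms tend to $z$.*

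Let $C$ be the set of limits of last terms of all such sequences of runs. After we discard the first half of each run, measured by duration, the defects tend to $0$ by Lemma 1.7(a). By Lemma 1.8, every such sequence of last terms has a convergent subsequence, and $C\subset F\cap B(z,2\varepsilon)$. A diagonal choice of runs shows that $C$ is compact.

Let the last terms converge to $c\in C$, and fix $t>0$. In each run take the largest $l$ with $t_n-t_l\ge t$. Along a subsequence, $x_l\to p\in C$. Lemma 1.9, applied to $(x_l,\dots,x_n)$ with $K=0$, gives $c=\Phi_tp$. Hence $C\subset\Phi_tC$ for every $t>0$. Since $\Phi_t\to z$ uniformly on $C$, we conclude that $C\subset\{z\}$.

(II) *Runs starting sufficiently late and sufficiently near $z$ stay in $B(z,\varepsilon)$.*

Otherwise there are runs with $m\to\infty$ and $x_m\to z$ which end at their first exit from this ball. By (1.8), they eventually lie in $B(z,2\varepsilon)$. By (I), their durations are bounded. Lemma 1.7(b) and Lemma 1.9, with $p=z$ and $K=0$, now show that their last terms tend to $z$. This is a contradiction. Steps (I) and (II) prove (b).

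(III) *Condition (b) implies (a).*

Fix $p\in F\cap B(z,\delta)$ and $t>0$. Start at $x_m=p$ and stop at the first $n$ with $t_n-t_m\ge t$. These runs are uniformly bounded, because
$$\|x_{k+1}-p\|\le(1+L\alpha_k)\|x_k-p\|+\alpha_k\|Gp\|.$$
Lemmas 1.7(b) and 1.9 give $x_n\to\Phi_tp$ as $m\to\infty$. Hence (b) implies that $\Phi_t\to z$ uniformly on $F\cap B(z,\delta)$. In particular, $\Phi_sz=\lim_{t\to\infty}\Phi_s\Phi_tz=z$. Uniform attraction for large times and (1.7) for bounded times give Lyapunov stability. □

Here are some conditions that can be checked directly.

**Corollary 2.1.** *Let $f$ satisfy $(S_+)$. Every regular sequence (1.2) converges strongly to a solution of (1.4) in each of the following cases.*

(a) *$\langle Gp-Gq,J(p-q)\rangle>0$ for all distinct $p,q\in F$.*

(b) *Some $z\in F$ satisfies $\langle Gq,J(q-z)\rangle>0$ for all $q\in F\setminus\{z\}$.*

(c) *$F$ is a linear subspace, and $Qf|_F$ is a contraction for some equivalent norm on $F$.*

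(d) *$E$ is a Hilbert space, $G=\nabla\varphi$ for a possibly nonconvex function $\varphi$, and (1.4) has at most countably many solutions.*

*Under (1.6) and (1.9), the conclusion holds for every $x_0$ and all errors $e_n\to0$.*

*Proof.* By Theorem 2.1 and Lemma 1.7, it suffices to show that an internally chain transitive set $\Omega$ is a singleton.

(a) By (1.5), the distance between two orbits decreases strictly while it is positive. Since $\Omega$ is compact and $\Phi_1\Omega=\Omega$, its diameter is zero.

(b) Along an orbit, $\frac d{dt}\|\xi-z\|^2\le-2\langle G\xi,J(\xi-z)\rangle$. A point of $\Omega$ farthest from $z$ has a preimage under $\Phi_1$ in $\Omega$, and must therefore equal $z$.

(c) Here $N(p)=\{\nu:\langle\nu,Jq\rangle=0\ \forall q\in F\}$ is a subspace independent of $p$, and $Q$ is the linear projection along it. Thus (1.5) becomes $\xi'=Qf(\xi)-\xi$. Every bounded complete orbit satisfies
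$$\xi(t)=\int_{-\infty}^te^{s-t}Qf(\xi(s))\,ds.$$
By the contraction property there is at most one such orbit. Since each point of $\Omega$ is the value at $0$ of a bounded complete orbit, $\Omega$ is a singleton.

(d) For almost every $t$, the function $s\mapsto\langle\xi'(t)+G\xi(t),\xi(s)\rangle$ has a minimum at $s=t$. Hence $\frac d{dt}\varphi(\xi)=-\|\xi'\|^2$.

Suppose that $\varphi$ is not constant on $\Omega$. Choose $c$ strictly between its minimum and maximum there, and different from its values at rest points. On the compact set $\Omega_c=\Omega\cap\{\varphi\le c\}$ we have $\max\varphi\circ\Phi_1<c$. For small $\delta$, a chain in $\Omega$ with times at least $1$ which starts near a minimizer therefore cannot leave $\Omega_c$. This contradicts chain transitivity.

So $\varphi$ is constant on $\Omega$, and $\Omega$ consists of rest points. Chain transitivity and compactness then imply that $\Omega$ is connected. Being countable, it is a singleton. □

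**Remark 2.1.** A contraction satisfies $(S_+)$ and condition (a) of Corollary 2.1. Under the hypotheses of [5, Theorem 2.1], the elementary Steps (I)–(III) of the proof given there show that the iterates are regular. That theorem is therefore a special case of Corollary 2.1. Its parameter conditions imply that $\beta_n$ converges. If the limit is positive, (1.6) holds and all the results above apply.

**Remark 2.2.** Neither regularity nor $(S_+)$ can be omitted from Theorem 2.1. Take $A=0$. If $f=S=-I$, $\beta_n=0$ and $e_n=0$, then $(S_+)$ holds and $F=\{0\}$, but $x_{n+1}=-x_n$. If $f=S=I$ on $\ell^2$, then $x_{n+1}=x_n+\alpha_ne_n$, and suitable errors $e_n\to0$ carry a bounded sequence through infinitely many orthonormal vectors.

**Example 2.1.** Let $E=\ell^p$, $1<p<\infty$, with unit vectors $u_1,u_2,\dots$, and put $f(x)=3\sin(x^{(2)})\,u_1$, where $x^{(2)}$ is the second coordinate. This mapping satisfies $(S_+)$ and (1.9). Assume (1.6) and $e_n\to0$.

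Suppose first that $F$ is a subspace containing $u_1$ and $u_2$. Then $Qf=f$ is a contraction for the norm $\|x\|+6|x^{(2)}|$, so every sequence (1.2) converges to $0$. Yet $G0=0$, while $\langle Gq,Jq\rangle<0$ for $q=u_1+u_2$, because $2-3\sin1<0$. Thus $G$ is not accretive on $F$, and for $p=2$ it is not even pseudomonotone there.

Suppose instead that $F=\mathbb R(u_1+u_2)$. This occurs for $A=0$ and $Sx=\frac12(x^{(1)}+x^{(2)})(u_1+u_2)$. Problem (1.5) becomes $s'=\frac32\sin s-s$, whose internally chain transitive sets are its three rest points. By Theorem 2.3, every sequence converges to one of the three solutions of (1.4). By Theorem 2.4, exactly the two nonzero solutions attract the nearby error-free iterations uniformly.
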